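\documentclass{amsart}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bq}{\overline{q}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\bth}{\overline{\theta}}
\newcommand{\bxi}{\overline{\xi}}
\newcommand{\bpi}{\overline{\pi}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Relabelling by order of appearance]
{On relabelling a hidden Markov model by order of appearance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Chopin2008} stated that a finite hidden Markov model with a positive
transition matrix and an exchangeable prior is equivalent to a sequentially
ordered model with the same prior. We show that this statement needs two
corrections: an explicit Doob transform of the transition probabilities, and a
change of prior. So corrected, the equivalence holds for every prior and every
finite or countable chain. Among ordered models in which every label recurs,
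we characterise those that come from a standard model. For finite positive
matrices, we determine when the uncorrected transition probabilities remain
valid; with four or more states, they fail whenever the transition matrix has
a prior density. Lastly, under compactness and positivity conditions, the
maximised log-likelihoods of the standard and ordered models differ by an
amount that is bounded uniformly in the data and the sample size.
\end{abstract}

\maketitle

Consider a hidden Markov model with $K\leq\infty$ states, numbered
$1,2,\ldots$ Given the hidden path $(s_t)$, the observations are independent,
with
\begin{equation}
y_t|\{s_t=k\}\sim f(\cdot|\xi_k),\qquad t=0,1,\ldots,\label{eq:obs}
\end{equation}
and the hidden path is a Markov chain:
\begin{equation}
P(s_0=k)=\nu_k,\qquad P(s_{t+1}=l|s_t=k)=q_{kl}.\label{eq:std}
\end{equation}
We call this the standard model. We write $Q=(q_{kl})$ and
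$\theta=(\nu,Q,\xi)$, and $\pi$ for the prior of $\theta$. The observation
space and the space $\Xi$ of the $\xi_k$ are Polish, and the density $f$ is
jointly measurable. A general reference is \citet{CMR}.

The labels of the states are arbitrary, and \citet{Chopin2007} proposed to fix
them by the order of first visits. In his sequentially ordered model, $K$ is
finite, $z_t$ is the current label, $z_0=1$, $m_t=\max(z_0,\ldots,z_t)$,
\begin{equation}
y_t|\{z_t=k\}\sim f(\cdot|\bxi_k),\label{eq:obs2}
\end{equation}
and $(z_t,m_t)$ is a Markov chain with
\begin{equation}
P(z_{t+1}=l|z_t=k,m_t=m)=
\begin{cases}
\bq_{kl}&\text{if }l\leq m,\\
\sum_{i>m}\bq_{ki}&\text{if }l=m+1\leq K.
\end{cases}\label{eq:pooled}
\end{equation}
We call \eqref{eq:pooled} the \emph{pooled kernel}, because it pools the
unvisited states. It has been applied, for instance, to neural data by
\citet{Box}. The main result of \citet{Chopin2008} states that, if $\pi$ is
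exchangeable and $Q$ is positive, then the standard model can be rewritten as
\eqref{eq:obs2}--\eqref{eq:pooled}, with a parameter $\bth=(\bQ,\bxi)$ that is
again distributed according to $\pi$.

That statement is not correct in general, for two separate reasons. First,
reordering changes the prior. Let $K=2$, let $q_{12}$ and $q_{21}$ be
independent and uniform, and let the chain be stationary. Then
\[
P(s_1\neq s_0)=E\,\frac{2q_{12}q_{21}}{q_{12}+q_{21}}
=\frac43(1-\log2)\approx0.41,
\]
whereas \eqref{eq:pooled} with the same prior gives $P(z_1=2)=1/2$. Second,
the reordered matrix reveals which state will be discovered next, and this
carries information on the moves made before that discovery. The proof in
\citet{Chopin2008} takes the two to be independent.

We give a corrected equivalence which needs none of the three original
assumptions: finiteness, exchangeability and positivity. Nor does it need
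irreducibility or recurrence. We also prove a converse for ordered models in
which every label recurs.

The closest results we know of concern mixtures, that is, the case where all
rows of $Q$ equal $\nu$. There the pooled kernel is exact, and the reordered
weights form a size-biased permutation \citep{Pitman1995,Pitman1996}.
\citet[Theorem 1]{DBGL} state this as an equivalence and base a sampler on it;
see \citet{Gnedin} for a recent account of the symmetries involved.
Theorems~\ref{th:main} and~\ref{th:conv} below are the counterparts of these
results for Markov chains. For sequences with given labels, mixtures of Markov
chains were characterised by \citet{DF} and \citet{FLPR}. \citet{BFT}
established a form of Markov exchangeability for a particular reversible
scheme in which new states are created along the way.

Section 1 contains the general equivalence and its converse. Section 2
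determines, for finite positive matrices, when the pooled kernel is valid, and
measures its error under Dirichlet priors. Section 3 compares the likelihood
functions. Section 4 covers related models and the limits of our results.

\section{Bayesian equivalence}

Let $(s_t,y_t)$ follow the standard model. Let
$\sigma=(\sigma(1),\sigma(2),\ldots)$ list the visited states in the order of
their first visits, and let $M\leq K$ be its length, which may be infinite.
For a list $\tau$ of distinct states, put $Q_\tau=(q_{\tau(k)\tau(l)})$ and
$\theta_\tau=(Q_\tau,(\xi_{\tau(k)}))$. Define
\[
z_t=\sigma^{-1}(s_t),\qquad m_t=\max(z_0,\ldots,z_t),\qquad
\bth=(\bQ,\bxi)=\theta_\sigma,
\]
and let $\bpi$ be the law of $\bth$. The matrix $\bQ$ has order $M$ and is
substochastic.

The \emph{pattern} of a sequence is obtained by replacing its $k$th distinct
value by $k$, so that $z$ is the pattern of $s$. A word or a sequence is
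\emph{ordered} if it equals its pattern. For a word $a=(a_0,\ldots,a_T)$, let
$n_{kl}(a)$ be its number of transitions from $k$ to $l$, and let
$Q[a]=\prod_{t<T}q_{a_ta_{t+1}}$.

Let $\bQ_m$ be the leading $m\times m$ block of $\bQ$. Define vectors
$h_m\in[0,1]^m$ by
\[
h_m=\sum_{n\geq0}(\bQ_m)^n\,(\bq_{k,m+1})_{k\leq m}\quad(m<M),\qquad
h_M=\lim_{n\to\infty}\bQ^{\,n}\one\quad(M<\infty).
\]
For $m<M$, $h_m(k)$ is the probability that a chain with matrix $\bQ$, started
at $k$, first leaves $\{1,\ldots,m\}$ by entering $m+1$. Likewise $h_M(k)$ is
the probability that it stays in $\{1,\ldots,M\}$ for ever. With the
convention $\bq_{k,M+1}=0$,
\begin{equation}
h_m(k)=\sum_{l\leq m}\bq_{kl}h_m(l)+\bq_{k,m+1}.\label{eq:harm}
\end{equation}
Hence, whenever $h_m(k)>0$, the following probabilities sum to one:
\begin{equation}
P(z_{t+1}=l|z_t=k,m_t=m)=
\begin{cases}
\bq_{kl}\,h_m(l)/h_m(k)&\text{if }l\leq m,\\
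\bq_{k,m+1}/h_m(k)&\text{if }l=m+1\leq M.
\end{cases}\label{eq:cond}
\end{equation}
We call \eqref{eq:cond} the \emph{conditioned kernel}. For each $m$, it is an
$h$-transform in the sense of \citet{Doob}.

\begin{theorem}\label{th:main}
Let $K\leq\infty$ and let $\pi$ be any prior. Almost surely, $h_m(m)>0$ for
every finite $m\leq M$. Given $(\theta,\sigma)$, and hence also given $\bth$,
the process $(z_t,m_t)$ is a Markov chain started at $(1,1)$ with kernel
\eqref{eq:cond}, and the observations satisfy \eqref{eq:obs2}.

Consequently, the standard model with prior $\pi$ and the ordered model
\eqref{eq:obs2}, \eqref{eq:cond} with prior $\bpi$ give the same law to the
data and the same posterior to $(\bth,z)$. The posterior of $(\theta,s)$ is
recovered by drawing $(\theta,\sigma)$ from its prior law given $\bth$, and
setting $s_t=\sigma(z_t)$.
\end{theorem}

\begin{proof}
Suppose first that all the $h_m(m)$ are positive. Started at $(1,1)$, kernel
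\eqref{eq:cond} then visits only pairs with $h_m(k)>0$. It gives an ordered
word $a=(a_0,\ldots,a_T)$ with maximum $m\leq M$ the probability
\begin{equation}
g(a,\bQ)=\bQ[a]\,\frac{h_m(a_T)}{\prod_{j\leq m}h_j(j)}.\label{eq:g}
\end{equation}
Indeed, the ratios in \eqref{eq:cond} telescope. If $a$ passes through a pair
$(k,j)$ with $h_j(k)=0$, then its probability is zero, and so is the numerator
of \eqref{eq:g}, by \eqref{eq:harm}. Put $g(a,\bQ)=0$ if $m>M$.

Now fix $\theta$. Let $\tau$ be a list of $n<\infty$ distinct states, and let
$h^\tau_1,\ldots,h^\tau_n$ be the vectors built from $Q_\tau$. Write
$\sigma\succeq\tau$ if $\sigma$ begins with $\tau$. Apply the strong Markov
property at time $T$ and at each later time when a new state is found. This
gives
\begin{align}
P(z_{0:T}=a,\sigma=\tau|\theta)
&=\nu_{\tau(1)}Q_\tau[a]\,h^\tau_m(a_T)\prod_{j=m+1}^{n}h^\tau_j(j)
&&(n\geq m),\label{eq:fin}\\
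P(z_{0:T}=a,\sigma\succeq\tau|\theta)
&=\nu_{\tau(1)}Q_\tau[a]\,h^\tau_m(a_T)\prod_{j=m+1}^{n-1}h^\tau_j(j)
&&(n>m).\label{eq:pre}
\end{align}
Taking $a=(1)$, we obtain
\begin{equation}
P(\sigma=\tau|\theta)=\nu_{\tau(1)}\prod_{j\leq n}h_j^\tau(j),\qquad
P(\sigma\succeq\tau|\theta)=\nu_{\tau(1)}\prod_{j<n}h_j^\tau(j).
\label{eq:sigma}
\end{equation}
We have $h_j=h_j^\tau$ for $j\leq n$ on $\{\sigma=\tau\}$, and for $j<n$ on
$\{\sigma\succeq\tau\}$. There are countably many finite lists, so
\eqref{eq:sigma} shows that all the $h_j(j)$ are almost surely positive.

Comparing \eqref{eq:fin} and \eqref{eq:pre} with \eqref{eq:sigma} gives
\[
P(\{z_{0:T}=a\}\cap B|\theta)=E\{g(a,\bQ)\one_B|\theta\}
\]
for $B=\{\sigma=\tau\}$ with $\tau$ finite, and for $B=\{\sigma\succeq\tau\}$
with $\tau$ of length greater than $m$. (In the first case both sides vanish
if $n<m$.) With the empty set, these events form a class that is closed under
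intersection, generates the $\sigma$-field of the list $\sigma$, and contains
a countable partition of the sample space. Therefore
$P(z_{0:T}=a|\theta,\sigma)=g(a,\bQ)$ almost surely, for every $a$. This
identifies the conditional law of $z$. Equation \eqref{eq:obs2} holds because
$\xi_{s_t}=\bxi_{z_t}$.

The law of $(z,y)$ given $(\theta,\sigma)$ thus depends only on $\bth$. So
$(z,y)$ and $(\theta,\sigma)$ are independent given $\bth$, and the remaining
assertions follow.
\end{proof}

For example, let $K=4$, let $\bQ$ be positive, and let its first two rows be
$(1,1,2,1)/5$ and $(1,1,1,2)/5$. Then $h_2=(3/5,2/5)$. The move from $(2,2)$
to $(1,2)$ has probability $3/10$, where the pooled kernel gives $1/5$.

Equation \eqref{eq:sigma} determines $\bpi$ in all cases. It takes a simple
form under the next two conditions, which follow those of \citet{Chopin2008}.

\medskip
\textbf{Condition 1.} For every permutation $\tau$ of the states,
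$\theta_\tau$ has the same prior law as $(Q,\xi)$.

\textbf{Condition 2.} We have $2\leq K<\infty$, and the entries of $Q$ are
almost surely positive. The initial law $\nu$ is either always the stationary
law of $Q$, or always the uniform law.
\medskip

Under Condition 2 we identify $\theta$ with $(Q,\xi)$. Then $M=K$ and
$h_K=\one$, and \eqref{eq:sigma} becomes
\begin{equation}
P(\sigma=\tau|\theta)=w(\theta_\tau),\qquad
w(\theta)=\nu_1\prod_{m<K}h_m(m)>0,\label{eq:w}
\end{equation}
where $\nu_1$ and $h_m$ are computed from the argument of $w$.

\begin{corollary}\label{cor}
Assume Condition 2, and let $\pi_\tau$ be the law of $\theta_\tau$. Then
$\bpi=w\sum_\tau\pi_\tau$, the sum being over permutations. If Condition 1
also holds, then $\bpi=K!\,w\,\pi$. A prior $\rho$ on parameters with positive
stochastic $K\times K$ matrix is of the form $\bpi$, for some $\pi$ satisfying
Condition 2 with the given choice of $\nu$, if and only if the measure
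$\rho/w$ is invariant under relabelling.
\end{corollary}

\begin{proof}
By \eqref{eq:w}, $E\varphi(\bth)=\sum_\tau
E\{w(\theta_\tau)\varphi(\theta_\tau)\}$ for measurable $\varphi\geq0$. This
gives both formulae, and shows that $\bpi/w$ is invariant. Conversely, let
$\pi=\rho/(K!\,w)$ be invariant. Since $\sum_\tau w(\theta_\tau)=1$, its total
mass is $K!\int w\,d\pi=1$, and $\bpi=\rho$.
\end{proof}

We turn to the converse of Theorem~\ref{th:main}. Here the ordered model is
any joint law for an ordered sequence $z$ and parameters $\bxi_k\in\Xi$, one
for each label of $z$. No Markov property is assumed.

\begin{theorem}\label{th:conv}
Suppose that, almost surely, every label that appears in $z$ appears
infinitely often. Then $(z,\bxi)$ is distributed as the relabelling of a
standard model, for some $K\leq\infty$ and some prior, if and only if
\begin{equation}
P\bigl(z_{0:T}=b,\,(\bxi_k)_{k\leq m}\in\cdot\bigr)
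=P\bigl(z_{0:T}=a,\,(\bxi_{\tau(k)})_{k\leq m}\in\cdot\bigr)\label{eq:sym}
\end{equation}
whenever $a,b$ are ordered words of length $T+1$ with maximum $m$, and $\tau$
is a permutation of $\{1,\ldots,m\}$ such that $\tau(1)=1$ and
$n_{kl}(b)=n_{\tau(k)\tau(l)}(a)$ for all $k,l$. In that case $(z_t,m_t)$ is a
mixture of chains with kernel \eqref{eq:cond}.
\end{theorem}

We use Theorem 7 of \citet{DF}. It says that a process on a countable set is a
mixture of Markov chains if it returns to its initial state infinitely often,
almost surely, and gives equal probabilities to words with the same first
letter and the same transition counts. The difficulty is that the labels of
$z$ change when the path is rearranged, so we must construct labels that do
not. We combine the excursions of \citet{DF} with the random marks used by
\citet{Aldous} to prove Kingman's paintbox theorem.

\begin{proof}
In a standard model,
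\[
P\bigl(z_{0:T}=b,(\bxi_k)_{k\leq m}\in B\bigr)
=E\sum_{\iota}\nu_{\iota(1)}\,
\one_B(\xi_{\iota(1)},\ldots,\xi_{\iota(m)})
\prod_{k,l\leq m}q_{\iota(k)\iota(l)}^{\,n_{kl}(b)},
\]
where $\iota$ ranges over lists of $m$ distinct states. Replacing $\iota$ by
$\iota\circ\tau$ gives \eqref{eq:sym}.

Conversely, assume \eqref{eq:sym}. Let the $U_k$ be independent uniform
variables, independent of $(z,\bxi)$. Put $u_k=(\bxi_k,U_k)$ and
$x_t=u_{z_t}$. Then \eqref{eq:sym} holds with $u$ in place of $\bxi$, and $z$
is almost surely the pattern of $x$.

\emph{Step 1: rearrangements.} For a permutation $\gamma$ of $\{0,\ldots,T\}$,
write $x^\gamma=(x_{\gamma(0)},\ldots,x_{\gamma(T)},x_{T+1},\ldots)$, and
likewise for words. Let $a$ be an ordered word of length $T+1$ such that
$a^\gamma$ has the same first letter and transition counts as $a$. Let $b$ be
the pattern of $a^\gamma$. We claim that
\begin{equation}
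P(z_{0:T}=a,\,x^\gamma\in\cdot)=P(z_{0:T}=b,\,x\in\cdot).\label{eq:rearr}
\end{equation}
The first letter and the transition counts of a word determine its last
letter. So, for any ordered extension $\hat a$ of $a$, of length $T'+1$ say,
$\hat a^\gamma$ has the same counts as $\hat a$. Let $\hat b$ be the pattern
of $\hat a^\gamma$, and let $\tau$ list the letters of $\hat a^\gamma$ in
order of appearance. Then \eqref{eq:sym} applies to $(\hat a,\hat b,\tau)$. It
says that the law of $x^\gamma_{0:T'}$ on $\{z_{0:T'}=\hat a\}$ equals the law
of $x_{0:T'}$ on $\{z_{0:T'}=\hat b\}$. The map $\hat a\mapsto\hat b$ is a
bijection between the ordered extensions of $a$ and of $b$ of that length.
Summing over $\hat a$, for each $T'$, proves \eqref{eq:rearr}.

\emph{Step 2: invariant labels.} Cut $x$ just before each return to $x_0$, to
obtain finite words $e_1,e_2,\ldots$ Fix a permutation of the first $n$ of
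these excursions. On each event $\{z_{0:T}=a\}$, where $a$ ends at its $n$th
return to $1$, this permutation is a rearrangement as in Step 1. The induced
map $a\mapsto b$ is a bijection on the set of such words. By \eqref{eq:rearr},
the excursions are exchangeable. By de Finetti's theorem, they are independent
with law $\mu$, given the limit $\mu$ of their empirical distributions. A
rearrangement as in Step 1 alters only finitely many excursions, and so leaves
$\mu$ unchanged.

Let $A$ be the set of atoms of the finite measure
\[
\sum_{i\geq1}2^{-i}\mu(\text{the $i$th letter exists and lies in }\cdot\,).
\]
Number them $1,2,\ldots$ by decreasing mass, breaking ties with a fixed Borel
linear order on $\Xi\times[0,1]$. This numbering is a measurable function of
$\mu$. Given $\mu$, every point of $A$ occurs in infinitely many excursions.
Given $\mu$ and $e_i$, a letter of $e_i$ outside $A$ has probability zero of
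occurring in any other excursion. Since every label recurs, all the $x_t$ lie
in $A$ almost surely. Let $s_t$ be the number given to $x_t$. Note that $s_0$
is determined by $\mu$.

\emph{Step 3: the Markov property.} Let $c,c'$ be integer words with the same
first letter and transition counts. Each letter occurs equally often in both,
so $c'=c^\gamma$ for some $\gamma$. Apply \eqref{eq:rearr} to their patterns.
Since the rearrangement preserves $\mu$, and hence the numbering,
\[
P(s_{0:T}=c,\,\mu\in\cdot)=P(s_{0:T}=c',\,\mu\in\cdot).
\]
By the theorem of Diaconis and Freedman, the law of $s$ given $\mu$ is a
mixture of Markov chains. All states are visited infinitely often, so the
random transition matrix is the limit of the empirical transition frequencies.
This limit is unchanged by finite permutations of the excursions. By the
Hewitt--Savage zero--one law, it is a function $Q$ of $\mu$.

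Let $\xi_j$ be the first coordinate of the $j$th point of $A$, and let $\nu$
be the point mass at $s_0$. If $A$ is finite, add unreachable absorbing
states. Then $\theta=(\nu,Q,\xi)$ is a function of $\mu$, the sequence $s$
satisfies \eqref{eq:std} given $\theta$, and its relabelling is $(z,\bxi)$.
The last assertion follows from Theorem~\ref{th:main}.
\end{proof}

The recurrence assumption cannot simply be dropped. The sequence
$(1,2,1,3,1,4,\ldots)$, with constant $\bxi_k$, satisfies \eqref{eq:sym}. It
does not come from a standard model, since a countable chain that returns to a
state infinitely often repeats every transition that it makes from that state.

\section{Bayesian equivalence under the pooled kernel}

The pooled kernel is simpler than \eqref{eq:cond}, and one may hope to retain
it by choosing another prior, or by defining $\bth$ in another way. To cover
the second possibility we also compare the laws of the data alone, under the
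following condition.

\medskip
\textbf{Condition 3.} Under $\pi$, the $\xi_k$ are almost surely distinct. The
distributions $f(\cdot|\xi)$, $\xi\in\Xi$, are linearly independent.
\medskip

Linear independence amounts to identifiability of finite mixtures
\citep{YS}. It holds, for instance, for the Gaussian and Poisson families.

\begin{theorem}\label{th:rigid}
Assume Condition 2. Let $\rho$ be a prior for the pooled model
\eqref{eq:obs2}--\eqref{eq:pooled}, under which $\bQ$ is a positive stochastic
$K\times K$ matrix. The following are equivalent.
\begin{enumerate}
\item[(i)] The law of $(\bth,z,y)$ is the same in the pooled model with prior
$\rho$ as in the standard model with prior $\pi$.
\item[(ii)] We have $\rho=\bpi$, and either $K\leq3$ or, for $\pi$-almost
every $Q$, there are positive numbers $\alpha_k,\beta_l$ such that
\begin{equation}
q_{kl}=\alpha_k\beta_l\qquad\text{for all }k\neq l.\label{eq:qi}
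\end{equation}
\end{enumerate}
Under Condition 3, they are also equivalent to:
\begin{enumerate}
\item[(iii)] The marginal law of the sequence $y$ is the same in both models.
\end{enumerate}
Under Condition 1, with $\nu$ stationary, (i) holds for $\rho=\pi$ if and only
if, almost surely, all the off-diagonal entries of $Q$ are equal.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, (i) holds if and only if $\rho=\bpi$ and the two
kernels give the same law to $z$ for $\bpi$-almost every $\bth$. Every pair
$(k,m)$ with $k\leq m$ is visited with positive probability, so this means
that the kernels coincide. Comparing the entries with $l\leq m$, we see that
they coincide exactly when each $h_m$ is a constant vector.

For $m<K$, the row sums of $\bQ_m$ are less than one, so \eqref{eq:harm} has a
unique solution. This solution is constant if and only if
$\bq_{k,m+1}/\sum_{i>m}\bq_{ki}$ does not depend on $k\leq m$. By
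Corollary~\ref{cor}, and because $w>0$, a property holds $\bpi$-almost surely
if and only if, $\pi$-almost surely, it holds for every $\theta_\tau$. The
condition on the kernels is therefore that, $\pi$-almost surely, for each set
$A$ of states and each $l\notin A$,
\begin{equation}
q_{kl}\Big/\sum_{i\notin A}q_{ki}\quad\text{does not depend on }k\in A.
\label{eq:exit}
\end{equation}

If $K\leq3$, then $A$ or its complement has at most one element, and
\eqref{eq:exit} is automatic. Let $K\geq4$. Clearly \eqref{eq:qi} implies
\eqref{eq:exit}. Conversely, \eqref{eq:exit} for sets of size two shows that,
for $l\neq l'$, the ratio $R(l,l')=q_{kl}/q_{kl'}$ does not depend on
$k\notin\{l,l'\}$. Given three distinct states $l,l',l''$, we may choose $k$
different from all three, and so $R(l,l')R(l',l'')=R(l,l'')$. Put $\beta_1=1$
and $\beta_l=R(l,1)$ for $l>1$. Then $R(l,l')=\beta_l/\beta_{l'}$, so
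$q_{kl}/\beta_l$ is the same for all $l\neq k$. This is \eqref{eq:qi}. Hence
(i) and (ii) are equivalent.

Clearly (i) implies (iii). Assume (iii) and Condition 3, and put
$x_t=\bxi_{z_t}$. In both models, $z$ moves according to the positive matrix
$\bQ$ once $m_t=K$. The empirical distribution of the $y_t$ therefore
converges weakly, almost surely, to a mixture $G$ of the $f(\cdot|\bxi_k)$
with positive weights. By linear independence, $G$ determines the finite set
$A(G)=\{\bxi_1,\ldots,\bxi_K\}$. Since $G$ is a function of $\bth$, the
density of $y_{0:T}$ given $G$ is, in either model,
\[
\sum_{c\in A(G)^{T+1}}P(x_{0:T}=c|G)\prod_{t=0}^Tf(y_t|c_t).
\]
Now $G$ is also the same function of $y$ in both models. By (iii), the two
laws of $G$ agree, and so do these conditional laws for almost every $G$.
Tensor products of linearly independent distributions are linearly
independent, so the coefficients agree. Thus $x$ has the same law in both
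models. In particular it takes $K$ distinct values. We can then read $z$ and
$\bxi$ from $x$, and obtain $\bQ$ as the limit of the transition frequencies
of $z$. The law of $y$ given $x$ is common to both models, so (i) holds.

Lastly, assume Condition 1, with $\nu$ stationary. If $\bpi=\pi$, then
$w=1/K!$ almost surely, by Corollary~\ref{cor}. By Condition 1 and
\eqref{eq:w}, $\sigma$ is then uniform given $\theta$. So $\nu$ is uniform,
and for $l\neq k$,
\[
\frac{q_{kl}}{1-q_{kk}}=P(\sigma(2)=l|\sigma(1)=k,\theta)=\frac1{K-1}.
\]
Hence $q_{kl}=\alpha_k$ for $l\neq k$. Stationarity of the uniform law gives
$\sum_{k\neq l}\alpha_k=(K-1)\alpha_l$ for every $l$, so the $\alpha_l$ are
equal. Conversely, equal off-diagonal entries satisfy \eqref{eq:qi}, and make
$\sigma$ uniform by symmetry, so that $\bpi=\pi$.
\end{proof}

Equation \eqref{eq:qi} is known as quasi-independence in the analysis of
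contingency tables \citep{Goodman}. For $K\geq4$ it forces
$q_{13}q_{24}=q_{14}q_{23}$. So, if $Q$ has a prior density on the set of
stochastic matrices, then no prior $\rho$ satisfies (i).

The discrepancy can be computed. Let $k_m$ be the label from which $m+1$ is
first entered, and put
\[
v_{kl}=\bq_{kl}\Big/\sum_{i\geq l}\bq_{ki}\quad(l<K),\qquad
V_m=v_{k_m,m+1}\quad(m\leq K-2).
\]
Let $P_1$ be the law of $(\bth,z)$ in the standard model, and $P_0$ its law in
the pooled model, both with prior $\pi$. Let $\overline{\nu}_1$ be the value
of $\nu_1$ computed from $\bth$.

\begin{theorem}\label{th:dir}
Under Conditions 1 and 2,
\begin{equation}
\frac{dP_1}{dP_0}=K\overline{\nu}_1\prod_{m=1}^{K-2}(K-m)V_m.\label{eq:rn}
\end{equation}
Suppose also that the rows of $Q$ are independent
$\mathrm{Dirichlet}(\lambda,\ldots,\lambda)$ vectors, independent of $\xi$.
Then, as $K\to\infty$ with $\lambda$ fixed,
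\[
\sup_B|P_1(B)-P_0(B)|\geq1-\kappa^{K+o(K)},\qquad
\kappa=\frac{\Gamma(\lambda+1/2)}{\sqrt{\lambda}\,\Gamma(\lambda)}<1.
\]
\end{theorem}

\begin{proof}
Let $a$ be an ordered word with maximum $K$. Given $\bth$, its probabilities
under the conditioned and pooled kernels are, respectively,
\begin{equation}
\overline{\nu}_1\bQ[a]/w(\bth)\qquad\text{and}\qquad
\bQ[a]\Big/\prod_{m=1}^{K-2}V_m,\label{eq:words}
\end{equation}
by \eqref{eq:g}, \eqref{eq:w} and \eqref{eq:pooled}. Multiply the first by
$K!\,w\,\pi$ and the second by $\pi$. The ratio is \eqref{eq:rn}. Such words
determine both laws, because $z$ reaches $K$ almost surely.

Under the Dirichlet prior, the $v_{kl}$ are independent, and $v_{kl}$ is
$\mathrm{Beta}(\lambda,(K-l)\lambda)$ \citep{CM}. While $m_t\leq m$, the
pooled kernel involves only the $v_{kl}$ with $l\leq m$. Under $P_0$, column
$m+1$ of $(v_{kl})$ is therefore independent of $(k_m,V_1,\ldots,V_{m-1})$. It
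follows that the $V_m$ are independent, and that $V_m$ is
$\mathrm{Beta}(\lambda,(K-m-1)\lambda)$. Since $\overline{\nu}_1\leq1$,
\[
\int\min\Bigl(1,\frac{dP_1}{dP_0}\Bigr)dP_0
\leq\int\Bigl(\frac{dP_1}{dP_0}\Bigr)^{1/2}dP_0
\leq\sqrt K\prod_{j=2}^{K-1}
\frac{\sqrt j\,\Gamma(\lambda+1/2)\Gamma(j\lambda)}
{\Gamma(\lambda)\Gamma(j\lambda+1/2)}.
\]
The left-hand side is one minus the total variation distance. The $j$th factor
on the right tends to $\kappa$. Finally, $\kappa$ is the expected square root
of a gamma variable with mean one, so $\kappa<1$ by Jensen's inequality.
\end{proof}

For the Dirichlet prior with $\nu$ uniform, the proof also gives an exact
stick-breaking construction of $P_1$. Run the pooled kernel, and draw column
$l$ of $(v_{kl})$ only when label $l$ first appears. Use the beta laws above,
but add one to the first parameter in the row from which $l$ was entered, for
$2\leq l<K$. The change made in column $m+1$ multiplies the density by
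$(K-m)V_m$, so the resulting law is $P_1$ by \eqref{eq:rn}.

\section{Frequentist equivalence}

\citet{Chopin2008} observed that the standard and ordered likelihoods differ,
and advised against Frequentist estimation in the ordered model. They do
differ, but they can be compared closely. We keep the setting of Condition 2.
Let $p_T(\theta)$ be the standard likelihood of $y_{0:T}$, which is invariant
under relabelling. Let $\overline p_T(\theta)$ be the likelihood under the
conditioned kernel. Theorem~\ref{th:main} allows $\pi$ to be a point mass, and
with \eqref{eq:w} it gives
\begin{equation}
p_T(\theta)=\sum_\tau w(\theta_\tau)\,\overline p_T(\theta_\tau),\qquad
\sum_\tau w(\theta_\tau)=1.\label{eq:mix}
\end{equation}
An analogous identity for exchangeable partitions appears in
\citet[equation (8)]{Gnedin}. The weights do not depend on the data. So, for
any non-negative loss that ignores the labels, the risk of a procedure in the
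standard model is an average of its risks under the conditioned kernel. In
particular, a confidence set for a label-free quantity that is valid in the
latter model is valid in the former, at every sample size.

For maximum likelihood we can treat both ordered kernels at once.

\medskip
\textbf{Condition 4.} The space $\Xi$ is compact, and $f(y|\xi)$ is positive
and continuous in $\xi$ for each $y$. The parameter set $\Theta$ consists of
all $(Q,\xi)$ with $q_{kl}\geq\varepsilon$ for all $k,l$, where
$0<\varepsilon\leq1/K$.
\medskip

Put $\delta(y)=\min_{\xi,\xi'}f(y|\xi)/f(y|\xi')>0$. Let $d(\theta,\theta')$
be the least distance between $\theta$ and a relabelling of $\theta'$, for a
product metric on $\Theta$.

\begin{theorem}\label{th:freq}
Let $2\leq K<\infty$, let $\nu$ be stationary or uniform, and assume
Condition 4. Let $L_T$ be the likelihood of the ordered model, with either the
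conditioned or the pooled kernel, and put
\[
\Delta_T(\theta)=\max_\tau\log L_T(\theta_\tau)-\log p_T(\theta).
\]
\begin{enumerate}
\item[(a)] For all data, all $T$ and all $\theta\in\Theta$,
$-\log K!\leq\Delta_T(\theta)\leq K\log(1/\varepsilon)$. The same bounds hold
for $\max_\Theta\log L_T-\max_\Theta\log p_T$.
\item[(b)] If $\sum_t\delta(y_t)=\infty$, then $\Delta_T$ converges uniformly
on $\Theta$ to a continuous function.
\item[(c)] Suppose in addition that there is $\theta_0\in\Theta$ such that,
for every $\eta>0$,
\begin{equation}
\sup_{d(\theta,\theta_0)\geq\eta}p_T(\theta)\Big/\max_\Theta p_T\to0.
\label{eq:wald}
\end{equation}
Then any maximisers $\tilde\theta_T$ of $L_T$ satisfy
$d(\tilde\theta_T,\theta_0)\to0$ and
$p_T(\tilde\theta_T)/\max_\Theta p_T\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_\theta$ and $E_\theta$ refer to the standard model. By
\eqref{eq:words}, the law of the ordered chain with parameter $\theta$ has a
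density $D_\theta$ with respect to the law of $s$ under $P_\theta$. For the
conditioned and pooled kernels, respectively,
\[
D_\theta=\frac{\one\{\sigma=\mathrm{id}\}}{w(\theta)},\qquad
D_\theta=\frac{\one\{\sigma=\mathrm{id}\}}{\nu_1\prod_{m\leq K-2}V_m}.
\]
Hence $r_T(\theta):=L_T(\theta)/p_T(\theta)=E_\theta(D_\theta|y_{0:T})$. Each
of $\nu_1$, $h_m(m)$ and $V_m$ lies in $[\varepsilon,1]$, so
$1\leq D_\theta\leq\varepsilon^{-K}$ on $\{\sigma=\mathrm{id}\}$. Moreover,
the probabilities
$P_{\theta_\tau}(\sigma=\mathrm{id}|y_{0:T})=P_\theta(\sigma=\tau|y_{0:T})$
sum to one over $\tau$. Therefore
$1/K!\leq\max_\tau r_T(\theta_\tau)\leq\varepsilon^{-K}$. Since $\Theta$ is
closed under relabelling, (a) follows.

For (b) we use two minorisations of a standard kind; see
\citet[Section 4.3]{CMR}. Let $n\leq N\leq T$. Given $y_{0:T}$, the sequence
$s_{0:T}$ is an inhomogeneous Markov chain. Let $\psi_t(l)$ be the density of
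$y_{t+1:T}$ given $s_t=l$, with $\psi_T=1$. Then
$\psi_t(l)\geq\varepsilon\psi_t(j)$ for all $j,l$, and so
\[
P_\theta(s_t=l|s_{t-1}=k,y_{0:T})
=\frac{q_{kl}f(y_t|\xi_l)\psi_t(l)}{\sum_jq_{kj}f(y_t|\xi_j)\psi_t(j)}
\geq\varepsilon^2\delta(y_t).
\]
A union bound over the states gives
\[
P_\theta(m_n<K|y_{0:T})\leq\zeta_n:=K\prod_{t=1}^n
\{1-\varepsilon^2\delta(y_t)\},
\]
and $\zeta_n\to0$ by assumption. Next, let
$\phi_t(k)=P_\theta(s_t=k|y_{0:t})$. For $t<N$, the backward transitions
\[
P_\theta(s_t=k|s_{t+1}=l,y_{0:T})
=\frac{\phi_t(k)q_{kl}}{\sum_j\phi_t(j)q_{jl}}\geq\varepsilon\phi_t(k)
\]
do not depend on $T\geq N$. Each contracts total variation by a factor
$1-\varepsilon$. The laws of $s_{0:n}$ given $y_{0:T}$ and given $y_{0:N}$ are
thus at distance at most $(1-\varepsilon)^{N-n}$. Since
$D_\theta\one\{m_n=K\}$ depends on the path only through $s_{0:n}$,
\[
\sup_\Theta|r_T-r_N|\leq\varepsilon^{-K}\{2\zeta_n+(1-\varepsilon)^{N-n}\}.
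\]
Taking $n=\lfloor N/2\rfloor$ shows that the continuous functions $r_T$
converge uniformly. As $\max_\tau r_T(\theta_\tau)\geq1/K!$, (b) follows.

For (c), let $\hat\theta_T$ maximise $p_T$. Since $\tilde\theta_T$ maximises
$\log p_T+\Delta_T$,
\[
0\leq\log p_T(\hat\theta_T)-\log p_T(\tilde\theta_T)
\leq\Delta_T(\tilde\theta_T)-\Delta_T(\hat\theta_T).
\]
By (a) the right-hand side is bounded, so \eqref{eq:wald} shows that both
estimators converge to $\theta_0$ for the distance $d$. The limit in (b) is
continuous and invariant under relabelling. The right-hand side therefore
tends to zero.
\end{proof}

The hypothesis of (b) holds almost surely for any stationary data sequence, by
Poincar\'e recurrence. Property \eqref{eq:wald} concerns only the standard
likelihood, and is what Wald-type consistency proofs establish; see
\citet{Leroux}. Suppose further that
$\log p_T(\hat\theta_T)-\log p_T(\theta)\geq c\,T\,d(\theta,\hat\theta_T)^2$
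near $\theta_0$, for some $c>0$ and all large $T$. Then (c) gives
$d(\tilde\theta_T,\hat\theta_T)=o(T^{-1/2})$. In that case a central limit
theorem for the standard estimator, such as that of \citet{BRR}, carries over
to the ordered estimator, up to relabelling.

\section{Discussion and extensions}

Ordering by appearance is an exact Bayesian reformulation of any finite or
countable hidden Markov model, once the kernel and the prior account for the
order of discovery. The correction is cheap. Under Condition 2, the hidden
chain still has $K(K+1)/2$ states, and $h_m$ solves a linear system with
matrix $I-\bQ_m$. One LU factorisation of $I-\bQ_{K-1}$ factorises all these
matrices, so \eqref{eq:cond} and $w$ cost $O(K^3)$ operations, whatever the
sample size. Alternatively, one may keep a sampler written for the pooled
model, extend each sampled path until all $K$ labels have appeared, and use
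\eqref{eq:rn} as an importance weight.

Theorem~\ref{th:main} covers change-point models, a random number of states,
and infinite hidden Markov models such as that of \citet{Teh}. Its proof uses
\eqref{eq:obs} only through the fact that the law of $y$ given $(\theta,s)$
depends on the sequence $(\xi_{s_t})$ alone, so autoregressive observations
are also allowed. For semi-Markov and continuous-time models with finite
holding times whose law depends only on the current state, one applies the
theorem to the jump chain, and treats the holding times as part of the
emissions. The extensions to these models suggested by \citet{Chopin2008} then
hold, with \eqref{eq:cond} and $\bpi$ in place of \eqref{eq:pooled} and $\pi$.

The other results have a narrower scope. Theorem~\ref{th:conv} excludes labels
that appear only finitely often. Theorems~\ref{th:rigid}--\ref{th:freq}
concern finite positive matrices. Theorem~\ref{th:dir} bounds the distance
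between the laws of parameters and hidden paths; the laws of noisy
observations may be closer, and we do not quantify their distance.

\end{document}
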